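\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\subreg}{\mathrm{subreg}}
\newcommand{\R}{\mathbb{R}}

\title{Primal Equivalent Conditions for Metric Subregularity of\\ Nonconvex Constraint Systems and Their Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Wei expressed the modulus of metric subregularity of a convex constraint system through contingent cones and graphical derivatives at its solutions. We prove the same formula in arbitrary Banach spaces for nonconvex data with a metric form of Shapiro's first order contact property. No surjectivity and no regularity of the solution set are assumed. We then prove a converse. If a semialgebraic set, or more generally a closed set whose nearby points are joined by short smooth paths, lacks this property, then it carries two smooth systems that cannot be distinguished by derivatives at their solutions, although exactly one of them is metrically subregular. For arbitrary closed sets, the Shapiro property is equivalent to a uniform version of the primal criterion. The formula also gives an exact characterization by the strong basic constraint qualification with Clarke normals.
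\end{abstract}

\section{Introduction}

Let $X,Y$ be Banach spaces, $F:X\rightrightarrows Y$ a set-valued mapping and $\bar y\in Y$. Feasibility problems and optimality systems commonly take the form of a generalized equation
\[
\bar y\in F(x).
\]
The mapping $F$ is metrically subregular at a solution $\bar x$ when, for some $\tau>0$,
\[
d(x,F^{-1}(\bar y))\le\tau\, d(\bar y,F(x))\quad\text{for all $x$ near $\bar x$}.
\]
This estimate is equivalent to calmness of $F^{-1}$ \cite{DR}, and it includes local error bounds and linear regularity of sets as special cases. We ask when it can be read off from tangent cones at the solutions alone, in the presence of a further constraint $x\in A$.

For convex data the answer is known. In 2007, Zheng and Ng \cite{ZN1} characterized metric subregularity by a dual condition, the strong basic constraint qualification (strong BCQ). Primal characterizations by a strong Abadie condition were given in \cite{WYZ}. In 2016, Huang and Wei \cite[Theorem 3.1]{HW} proved for closed convex $F$ and $A$ that
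\begin{equation}\label{HW}
\frac1{\subreg_AF(\bar x,\bar y)}=\eta_A(F,\bar x,\bar y)=\frac1{\tau_A(F,\bar x,\bar y)}.
\end{equation}
Here $\subreg_AF$ is the modulus of subregularity, and $\eta_A,\tau_A$ are defined by contingent cones and graphical derivatives (see Section 3).

For nonconvex data, dual criteria and modulus formulas were obtained under subsmoothness in \cite{ZN2,HHW}, and for lower-$C^1$ functions on $\R^n$ in \cite{LMY}. On the primal side, Shen, Yao and Zheng \cite{SYZ} studied calmness in 2019 with Shapiro's contact property \cite{Sh} in place of convexity; see also \cite{Han} for recent tangential conditions for error bounds. The work closest to ours is that of Wei, Th\'era and Yao \cite{WTY} on an inequality $\varphi(x)\le0$, whose account of \cite{SYZ} we follow. By \cite[Theorem 4.1]{WTY}, the primal condition is sufficient for an error bound when the epigraph of $\varphi$ has the Shapiro property, and necessary when the \emph{solution set} has it. For $\varphi=\psi\circ g$ with $\psi$ convex and $g$ smooth, they obtain a characterization and the exact modulus when $g$ is metrically regular, that is, when $\nabla g(\bar x)$ is onto.

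We first show that these extra assumptions are not needed. Formula \eqref{HW} holds as soon as the data have a metric form of the Shapiro property at the solutions, and regularity of the solution set is then a consequence of subregularity (Theorem \ref{main}). We next show that the class of constraint sets cannot be enlarged. For every closed set, the Shapiro property is equivalent to a uniform version of the primal criterion (Theorem \ref{uniform}). For a class of sets containing all closed semialgebraic sets and all finite unions of closed convex sets, there is a dichotomy: either \eqref{HW} holds for all smooth systems over the set, or derivatives at the solutions do not even decide whether the modulus is finite (Theorem \ref{twins} and Corollary \ref{dich}). A particular nonconvex system on which the strong BCQ is not sufficient was known \cite[Example 4.5]{ZN2}. To our knowledge, a general converse of the present kind was not.

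Section 2 contains notation and three lemmas. The modulus formula and its converses are proved in Section 3. Section 4 relates the primal conditions to the strong BCQ, and Section 5 concludes.

\section{Preliminaries}

All spaces are real Banach spaces, and products, including $\R^n$, carry the sum norm. We write $B_X$ for the closed unit ball and $B(x,\delta)$ for an open ball. We use the conventions $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$.

Let $C\subset X$ be closed and $a\in C$. The contingent cone $T(C,a)$ consists of all $v$ for which $a+t_nv_n\in C$ with some $t_n\downarrow0$ and $v_n\to v$. The Clarke tangent cone $T_c(C,a)$ consists of all $v$ with $d(a'+tv,C)/t\to0$ as $t\downarrow0$ and $a'\to a$ in $C$. It is a closed convex subcone of $T(C,a)$. The graphical derivative $DF(x,y)$ is the mapping whose graph is $T(\gph F,(x,y))$, and $DF^{-1}(y,x)$ is its inverse. Put
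\[
\Delta_C(a;v):=\liminf_{t\downarrow0}\frac{d(a+tv,C)}t .
\]
The function $\Delta_C(a;\cdot)$ is positively homogeneous and $1$-Lipschitz, and its zero set is $T(C,a)$. Hence $\Delta_C(a;v)\le d(v,T(C,a))$. In finite dimensions equality holds by compactness.

The set $C$ has the \emph{Shapiro property} at $\bar a\in C$ \cite{Sh,SYZ} if for every $\varepsilon>0$ there is $\delta>0$ such that
\[
d(b-a,T(C,a))\le\varepsilon\|b-a\|\qquad\forall a,b\in C\cap B(\bar a,\delta).
\]
We say that $C$ has the \emph{metric Shapiro property} at $\bar a$ if the same is true of the weaker inequality
\begin{equation}\label{MS}
\Delta_C(a;b-a)\le\varepsilon\|b-a\|\qquad\forall a,b\in C\cap B(\bar a,\delta).
\end{equation}
This is an infinitesimal form of the intrinsic approximate convexity of Ngai and Penot \cite{NP}. It can be checked without exhibiting any tangent vector.

Convex sets and subsmooth sets have the Shapiro property \cite{ADT}. For further examples, let $g$ be a mapping that differs from a bounded linear one by an $\varepsilon$-Lipschitz mapping on a ball. For $x_0,x_1$ in that ball and $x_t=(1-t)x_0+tx_1$ with $t\in[0,1]$, we have
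\begin{equation}\label{chord}
\|g(x_t)-(1-t)g(x_0)-tg(x_1)\|\le2\varepsilon t(1-t)\|x_1-x_0\|.
\end{equation}
It follows that, for $g$ of class $C^1$, the following sets have the metric Shapiro property at all their points: the graph of $g+M$, where $M$ has a closed convex graph, and the epigraph of $\psi\circ g$, where $\psi$ is convex and continuous, hence locally Lipschitz.

The first lemma is \cite[Theorem 4.1]{SYZ}, in the form stated in \cite[Lemma 2.1]{WTY}.

\begin{lem}\label{proj}
Let $C\subset X$ be nonempty and closed, $u\notin C$ and $\gamma\in(0,1)$. Then some $z\in C$ satisfies
\[
\gamma\|u-z\|<\min\{d(u,C),\,d(u-z,T(C,z))\}.
\]
\end{lem}

The second lemma replaces compactness when tangent vectors have to be produced. Its proof is a successive approximation of Lyusternik--Graves type.

\begin{lem}\label{complete}
Let $C$ be closed and $a\in C$. If $\Delta_C(a;b-a)=o(\|b-a\|)$ as $b\to a$ in $C$, then
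\[
\Delta_C(a;v)=d(v,T(C,a))\qquad\forall v\in X.
\]
In particular, if $C$ has the metric Shapiro property at each of its points in an open set, then it has the Shapiro property at each of them.
\end{lem}

\begin{proof}
Write $q=\Delta_C(a;\cdot)$. For any $v\in X$ there are $t_n\downarrow0$ and $b_n=a+t_nw_n\in C$ with $\|w_n-v\|\to q(v)$. Since $(w_n)$ is bounded, $b_n\to a$ and $q(w_n)=q(b_n-a)/t_n\to0$.

Fix $v_0=v$ and $\varepsilon>0$. Applying this observation repeatedly, we find $v_1,v_2,\dots$ with
\[
\|v_j-v_{j-1}\|\le q(v_{j-1})+2^{-j}\varepsilon,\qquad q(v_j)\le2^{-j}\varepsilon .
\]
Then $\sum_j\|v_j-v_{j-1}\|\le q(v)+2\varepsilon$. So $(v_j)$ converges to some $w$ with $q(w)=0$ and $\|w-v\|\le q(v)+2\varepsilon$. Thus $w\in T(C,a)$, and letting $\varepsilon\downarrow0$ gives $d(v,T(C,a))\le q(v)$. The reverse inequality always holds.
\end{proof}

The third lemma is a variant of Treiman's theorem on inner limits of contingent cones \cite{Tr}. We prove it because we assume only \eqref{MS}.

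\begin{lem}\label{reg}
If a closed set $C$ has the metric Shapiro property at $a$, then $T(C,a)=T_c(C,a)$.
\end{lem}

\begin{proof}
Let $v\in T(C,a)$ with $\|v\|=1$, and let $\varepsilon\in(0,1)$. Take $\delta$ from \eqref{MS} for the point $a$ and the number $\varepsilon/4$. Choose $\sigma>0$ and $c\in C\cap B(a,\delta)$ with $\|(c-a)/\sigma-v\|<\varepsilon/4$. There is $r\in(0,\delta/3)$ such that $\|(c-b)/\sigma-v\|<\varepsilon/4$ for all $b\in B(a,3r)$. Therefore
\begin{equation}\label{small}
\Delta_C(b;v)\le\frac\varepsilon4+\frac\varepsilon4\,\frac{\|c-b\|}\sigma<\varepsilon\qquad\forall b\in C\cap B(a,3r).
\end{equation}

Fix $a'\in C\cap B(a,r)$ and $t\in(0,r)$. The set
\[
M=\{(b,s)\in C\times[0,t]:\|b-a'-sv\|\le\varepsilon s\}
\]
is nonempty and closed. Ekeland's variational principle \cite{Ek}, applied to $(b,s)\mapsto-s$, gives $(b,s)\in M$ with
\[
s'-s\le\tfrac14\big(\|b'-b\|+|s'-s|\big)\qquad\forall(b',s')\in M.
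\]
Suppose $s<t$. Since $\|b-a\|<3r$, \eqref{small} provides $\mu\in(0,t-s)$ and $b'\in C$ with $\|b'-b-\mu v\|<\varepsilon\mu$. Then $(b',s+\mu)\in M$ and $\|b'-b\|<2\mu$, which gives $\mu\le3\mu/4$. This is impossible, so $s=t$ and $d(a'+tv,C)\le\varepsilon t$. Hence $v\in T_c(C,a)$.
\end{proof}

\section{Main results}

From now on $F:X\rightrightarrows Y$ has a closed graph and $A\subset X$ is closed. Neither is assumed convex. Consider the constraint system
\begin{equation}\label{sys}
\bar y\in F(x)\quad\text{subject to}\quad x\in A,
\end{equation}
with closed solution set $S:=F^{-1}(\bar y)\cap A$. It is metrically subregular at $\bar x\in S$ if, for some $\tau,\delta>0$,
\begin{equation}\label{sub}
d(u,S)\le\tau\big(d(\bar y,F(u))+d(u,A)\big)\qquad\forall u\in B(\bar x,\delta).
\end{equation}
The modulus $\subreg_AF(\bar x,\bar y)$ is the infimum of such $\tau$. We call $d(\bar y,F(u))+d(u,A)$ the residual at $u$.

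For $x\in S$ and $h\in X$, put
\[
\phi_x(h):=d(0,DF(x,\bar y)(h))+d(h,T(A,x)).
\]
The two primal conditions of \cite{HW} are
\begin{equation}\label{inc}
DF^{-1}(\bar y,x)(\eta_1B_Y)\cap(T(A,x)+\eta_2B_X)\subset T(S,x)+B_X\quad\forall\eta_1,\eta_2\ge0,\ \eta_1+\eta_2<\eta,
\end{equation}
and
\begin{equation}\label{tan}
d(h,T(S,x))\le\tau\,\phi_x(h)\qquad\forall h\in X.
\end{equation}
Let $\eta_A(F,\bar x,\bar y)$ be the supremum of all $\eta>0$ such that \eqref{inc} holds for every $x\in S$ in some neighborhood of $\bar x$, or $0$ if there is no such $\eta$. Let $\tau_A(F,\bar x,\bar y)$ be the infimum of all $\tau>0$ such that \eqref{tan} holds for every $x\in S$ in some neighborhood of $\bar x$.

Our first theorem contains \cite[Theorem 3.1]{HW} as its convex case.

\begin{thm}\label{main}
Let $\bar x\in S$. Suppose that, for every $x\in S$ near $\bar x$, the sets $\gph F$ and $A$ have the metric Shapiro property at $(x,\bar y)$ and $x$, respectively. Then
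\begin{equation}\label{formula}
\frac1{\subreg_AF(\bar x,\bar y)}=\eta_A(F,\bar x,\bar y)=\frac1{\tau_A(F,\bar x,\bar y)}.
\end{equation}
If this common value is positive, then at every $x\in S$ near $\bar x$ the set $S$ has the Shapiro property and
\begin{equation}\label{abadie}
T_c(S,x)=T(S,x)=DF^{-1}(\bar y,x)(0)\cap T(A,x).
\end{equation}
\end{thm}

\begin{proof}
We omit the arguments of $\subreg_AF$, $\eta_A$ and $\tau_A$. For $z\in S$ write $G_z=T(\gph F,(z,\bar y))$ and $A_z=T(A,z)$. Choose $\delta_0>0$ such that the hypothesis holds on $S\cap B(\bar x,\delta_0)$.

\medskip\noindent\emph{Step 1: $\eta_A=1/\tau_A$.}
The union of the left-hand sides of \eqref{inc} over all admissible $\eta_1,\eta_2$ is $\{h:\phi_x(h)<\eta\}$. Assume \eqref{inc}. For $t>\phi_x(h)/\eta$ we then have $h/t\in T(S,x)+B_X$, so $d(h,T(S,x))\le t$. This gives \eqref{tan} with $\tau=1/\eta$. Conversely, if \eqref{tan} holds with $\tau=1/\eta$, then $\phi_x(h)<\eta$ implies $d(h,T(S,x))<1$, which gives \eqref{inc}.

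\medskip\noindent\emph{Step 2: two estimates.}
Lemma \ref{complete} applies to $\gph F$ at $(z,\bar y)$ and to $A$ at $z$ for all $z\in S\cap B(\bar x,\delta_0)$. Combine it with \eqref{MS}. For each $x\in S\cap B(\bar x,\delta_0)$ and $\varepsilon>0$ we obtain $R>0$ such that
\begin{equation}\label{contact}
d\big((u-z,y-\bar y),G_z\big)+d(a-z,A_z)\le\varepsilon\big(\|u-z\|+\|y-\bar y\|+\|a-z\|\big)
\end{equation}
whenever $z\in S$, $y\in F(u)$, $a\in A$, the points $z,u,a$ lie in $B(x,R)$, and $\|y-\bar y\|<R$.

Next, let $q:X\to\R$ be $1$-Lipschitz with $q\le\tau\phi_z$. For $(h',v')\in G_z$ and $k'\in A_z$ we have $q(h)\le\|h-h'\|+\tau(\|v'\|+\|h'-k'\|)$. Using the triangle inequality and taking infima, we get
\begin{equation}\label{lip}
q(h)\le\tau\big(\|v\|+\|h-k\|\big)+(1+\tau)\big(d((h,v),G_z)+d(k,A_z)\big)
\end{equation}
for all $h,k\in X$ and $v\in Y$.

\medskip\noindent\emph{Step 3: $\subreg_AF\le\tau_A$.}
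Let $\tau_A<\tau<\kappa<+\infty$. Choose $\varepsilon>0$ such that
\[
\theta:=(1+\tau)\varepsilon<\tfrac12\qquad\text{and}\qquad\tau+\theta\le\kappa(1-2\theta).
\]
Take $R$ from \eqref{contact} for $x=\bar x$, so small that \eqref{tan} holds with $\tau$ on $S\cap B(\bar x,R)$. Put $r=R/(4+2/\kappa)$. We claim that \eqref{sub} holds on $B(\bar x,r)$ with the constant $\kappa$.

If not, there are $u\in B(\bar x,r)$, $y\in F(u)$ and $a\in A$ such that $m:=\|y-\bar y\|+\|u-a\|$ satisfies
\[
\kappa m<d(u,S)<2r.
\]
Then $u\notin S$, $\|y-\bar y\|<R$ and $a\in B(\bar x,R)$. Let $\max\{2/3,2\theta\}<\gamma<1$ and take $z\in S$ from Lemma \ref{proj}. Since $\|u-z\|<3r$, we have $z\in B(\bar x,R)$. Apply \eqref{lip} with $q=d(\cdot,T(S,z))$, $h=u-z$, $v=y-\bar y$ and $k=a-z$. By \eqref{contact},
\[
\gamma\|u-z\|\le d(u-z,T(S,z))\le\tau m+\theta\big(2\|u-z\|+m\big).
\]
Hence $(\gamma-2\theta)d(u,S)\le(\tau+\theta)m$. Letting $\gamma\uparrow1$ yields $d(u,S)\le\kappa m$, a contradiction.

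\medskip\noindent\emph{Step 4: $\tau_A\le\subreg_AF$.}
Let \eqref{sub} hold with some $\tau>0$ and $\delta\in(0,\delta_0)$, and let $x\in S\cap B(\bar x,\delta)$. Take $(h,v)\in G_x$ and $k\in A_x$. Choose $t_n\downarrow0$ and $k_n\to k$ with $x+t_nk_n\in A$. By Lemma \ref{reg} for $\gph F$, there are $(h_n,v_n)\to(h,v)$ with $\bar y+t_nv_n\in F(x+t_nh_n)$ for the same $t_n$. For large $n$, \eqref{sub} gives
\[
d(x+t_nh_n,S)\le\tau t_n\big(\|v_n\|+\|h_n-k_n\|\big).
\]
Divide by $t_n$, let $n\to\infty$, and take the infimum over $v$ and $k$. This gives
\begin{equation}\label{dini}
\Delta_S(x;h)\le\tau\phi_x(h)\qquad\forall h\in X,\ \forall x\in S\cap B(\bar x,\delta).
\end{equation}

It remains to replace $\Delta_S(x;h)$ by $d(h,T(S,x))$. Fix $x\in S\cap B(\bar x,\delta)$ and $\varepsilon>0$, and let $z,u\in S$ be close enough to $x$. By \eqref{dini} we may use \eqref{lip} with $q=\Delta_S(z;\cdot)$, $h=k=u-z$ and $v=0$. Together with \eqref{contact} for $y=\bar y$ and $a=u$, it gives
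\[
\Delta_S(z;u-z)\le2(1+\tau)\varepsilon\|u-z\|.
\]
Thus $S$ itself has the metric Shapiro property at every point of $S\cap B(\bar x,\delta)$. Lemma \ref{complete}, now applied to $S$, turns \eqref{dini} into \eqref{tan}. Hence $\tau_A\le\tau$, and \eqref{formula} follows.

Finally, if the common value in \eqref{formula} is positive, then Step 4 applies. Lemmas \ref{complete} and \ref{reg} give the Shapiro property of $S$ and the first equality in \eqref{abadie}. In the second equality, the inclusion ``$\supset$'' follows from \eqref{tan}, and ``$\subset$'' holds because $S\times\{\bar y\}\subset\gph F$ and $S\subset A$.
\end{proof}

\begin{rem}
Step 3 adapts the approximate projection argument of \cite{HW,SYZ} and \cite[Theorem 4.1(ii)]{WTY}. The main new point is Step 4, which derives the regularity of the solution set that \cite[Theorem 4.1(i)]{WTY} assumes.
\end{rem}

For composite-convex inequalities we obtain an exact formula without the metric regularity of $g$ required in \cite{WTY}.

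\begin{cor}\label{comp}
Let $g:X\to W$ be $C^1$ and $\psi:W\to\R$ be convex and continuous. Put $\varphi=\psi\circ g$ and $S=\{x:\varphi(x)\le0\}$, and let $\varphi(\bar x)=0$. The infimum of all $\tau>0$ such that $d(\cdot,S)\le\tau\max\{\varphi,0\}$ near $\bar x$ equals
\[
\inf_{\delta>0}\ \sup\big\{d(h,T(S,x)):\ x\in B(\bar x,\delta),\ \varphi(x)=0,\ \psi'(g(x);\nabla g(x)h)\le1\big\}.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{main} to $F(x)=[\varphi(x),+\infty)$, $\bar y=0$ and $A=X$. If $\varphi(x)<0$, then $T(S,x)=X$ and \eqref{tan} is trivial. If $\varphi(x)=0$, then $\phi_x(h)=\max\{\psi'(g(x);\nabla g(x)h),0\}$. By homogeneity, \eqref{tan} then says that $d(h,T(S,x))\le\tau$ whenever $\phi_x(h)\le1$.
\end{proof}

The next two examples show that each of the inequalities in Steps 3 and 4 can fail outside the hypothesis of Theorem \ref{main}.

\begin{exa}
\emph{It is not enough to impose the hypothesis at $\bar x$ alone.} Let $E$ be the middle-third Cantor set and $f(t)=t^2d(t,E)$. In $\R^3$ take
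\[
A=\{x:x_2=f(x_1)\},\qquad F(x)=\{x_3-f(x_1)\},\qquad \bar x=0,\quad\bar y=0.
\]
Since $f$ is $3r^2$-Lipschitz on $[-r,r]$, \eqref{chord} shows that $A$ and $\gph F$ have the Shapiro property at the origin. Near the origin $d(x,A)=|x_2-f(x_1)|$, so \eqref{sub} holds with $\tau=1$.

At $t_k=2\cdot3^{-k}$, the difference quotients of $f$ with steps $3^{-j}$ and $3^{-j}/2$ tend to $0$ and $t_k^2/3$, respectively, as $j\to\infty$. Thus $\phi_x(h)=0$ for $x=(t_k,0,0)\in S$ and $h=(1,0,t_k^2/3)$. But $h\notin T(S,x)$, because $S\subset\{x_2=x_3\}$. Hence $\tau_A(F,0,0)=+\infty$.
\end{exa}

\begin{exa}\label{compl}
\emph{The primal conditions are not sufficient over a complementarity set.} In $\R^3$ take
\[
A=\{x:x_1,x_2\ge0,\ x_1x_2=0\},\qquad F(x)=\{(x_1+x_2-x_3^2,\ x_2^2)\},\qquad\bar y=0.
\]
Then $S=\{(s^2,0,s):s\in\R\}$. At $x=(s^2,0,s)$ we have $\phi_x(h)=|h_1+h_2-2sh_3|+|h_2|$ if $s\ne0$, and $\phi_0(h)=|h_1+h_2|+d(h,A)$. In both cases
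\[
d(h,T(S,x))\le|h_1-2sh_3|+|h_2|\le2\phi_x(h).
\]
For $s=0$ this uses $|h_1|+|h_2|\le|h_1+h_2|+2\|h-a\|$ for $a\in A$. So $\tau_A(F,0,0)\le2$. However, $(0,s^2,s)$ has residual $s^4$ and distance at least $s^2$ from $S$. The system is not metrically subregular at $0$.
\end{exa}

We now show that such a failure is the rule when the Shapiro property is absent. The first result covers all closed sets and uses only convex mappings $F$.

\begin{thm}\label{uniform}
Let $A\subset X$ be closed and $\bar x\in A$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $A$ has the Shapiro property at $\bar x$.
\item[\rm(ii)] For all $0<\tau<\kappa$ there is $r>0$ with the following property. If $F$ is any mapping with a closed convex graph such that the solution set $S$ of \eqref{sys} meets $B(\bar x,r)$ and \eqref{tan} holds at every $x\in S$, then
\[
d(u,S)\le\kappa\big(d(\bar y,F(u))+d(u,A)\big)\qquad\forall u\in B(\bar x,r).
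\]
\end{itemize}
\end{thm}

\begin{proof}
Assume (i). For convex $F$ the first distance in \eqref{contact} is zero. So \eqref{contact} holds at $x=\bar x$ with a radius $R$ depending only on $A$, $\bar x$ and $\varepsilon$. Given \eqref{contact}, Step 3 above uses $\bar x\in S$ only through the bound $d(u,S)<2r$, and this bound holds whenever $S$ meets $B(\bar x,r)$. This proves (ii).

Suppose (i) fails. Then there are $c>0$ and distinct points $a_k,b_k\in A$ tending to $\bar x$ such that
\[
d(v_k,T(A,a_k))>c,\qquad\text{where } r_k=\|b_k-a_k\|,\quad v_k=(b_k-a_k)/r_k.
\]
Take $\bar y=0$ and the closed convex mapping
\[
F_k(u)=\big[\,d(u-a_k,\R_+v_k)+\|u-a_k\|^2,\ +\infty\big).
\]
The solution set is $\{a_k\}$, and $\phi_{a_k}(h)=d(h,\R_+v_k)+d(h,T(A,a_k))$. If $tv_k$ is a point of $\R_+v_k$ nearest to $h$, then $ct\le d(tv_k,T(A,a_k))\le\phi_{a_k}(h)$. Hence $\|h\|\le(1+1/c)\phi_{a_k}(h)$, so \eqref{tan} holds with $\tau=1+1/c$ for every $k$. The residual at $b_k$ is $r_k^2$. Thus (ii) would give $r_k\le\kappa r_k^2$ for all large $k$, which is false.
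\end{proof}

The second result merges such a sequence of obstructions into a single smooth system. Call $A$ \emph{accessible} at $\bar x\in A$ if, for every $\varepsilon>0$, each $a\in A$ close enough to $\bar x$ is reached by a $C^1$ path $\gamma:[0,1]\to A$ with
\[
\gamma(0)=\bar x,\qquad\gamma(1)=a,\qquad\max_t\|\gamma'(t)\|\le\varepsilon .
\]
Line segments show that a finite union of closed convex sets is accessible at each of its points. The same holds for closed subanalytic, and in particular semialgebraic, subsets of $\R^n$. Indeed, two points $a,b$ of a compact connected subanalytic set are joined in it by a subanalytic arc of length at most $C\|a-b\|^{1/N}$, with $C,N$ depending only on the set \cite[Theorem 6.10]{BM}. Such an arc is piecewise $C^1$ and can be parametrized so that it stops at its corners.

\begin{thm}\label{twins}
Suppose that $A$ is accessible at $\bar x$ and does not have the metric Shapiro property there. Let $\Lambda=\R$ if $\dim X<\infty$ and $\Lambda=\ell^1$ otherwise, and put
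\[
Z=X\times\Lambda\times\R,\qquad\hat A=A\times\Lambda\times\R,\qquad\bar z=(\bar x,0,0).
\]
Then there are a Banach space $Y$, a closed convex cone $K\subset Y$ and $C^1$ mappings $g_0,g_1:Z\to Y$ such that the systems
\[
0\in F_i(z):=g_i(z)+K\quad\text{subject to}\quad z\in\hat A\qquad(i=0,1)
\]
have the following properties.
\begin{itemize}
\item[\rm(a)] They have the same solution set $S$, which is a $C^1$ curve through $\bar z$.
\item[\rm(b)] The graphs of $F_0$ and $F_1$ coincide near $(z,0)$ for each $z\in S\setminus\{\bar z\}$. The difference $g_1-g_0$ is $C^\infty$ and vanishes at $\bar z$ with all its derivatives. In particular, $DF_0(z,0)=DF_1(z,0)$ for all $z\in S$.
\item[\rm(c)] $\tau_{\hat A}(F_1,\bar z,0)=\tau_{\hat A}(F_0,\bar z,0)\le\subreg_{\hat A}F_0(\bar z,0)<+\infty$, whereas $\subreg_{\hat A}F_1(\bar z,0)=+\infty$.
\end{itemize}
If $\dim X<\infty$, then $Y$ is finite-dimensional and $K$ is polyhedral.
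\end{thm}

\begin{proof}
\emph{Construction.} Since \eqref{MS} fails, there are $c>0$ and distinct points $a_k,b_k\in A$ tending to $\bar x$ such that
\[
\Delta_A(a_k;v_k)>c,\qquad\text{where } r_k=\|b_k-a_k\|,\quad v_k=(b_k-a_k)/r_k.
\]
After passing to a subsequence, we may assume for all $k\ge1$ that $r_k\le2^{-k^2}$ and that a $C^1$ path $\gamma_k:[0,1]\to A$ with $\|\gamma_k'\|\le2^{-k^2}$ leads from $\bar x$ to $a_k$. If $\dim X<\infty$, we may also assume $\|v_k-v\|\le2^{-k^2}$ for a unit vector $v$. Choose $\rho_k\in(0,r_k)$ such that
\begin{equation}\label{away}
d(a_k+tv_k,A)\ge ct\qquad\forall t\in[0,\rho_k].
\end{equation}

Fix $C^\infty$ functions $\alpha,\beta,\omega:\R\to[0,1]$ with compact supports in $(1,2)$, such that $\alpha=1$ on $\supp\beta$, $\beta=1$ on $\supp\omega$, and $\omega(3/2)=1$. Put $\alpha_k(s)=\alpha(2^ks)$ and define $\beta_k,\omega_k$ likewise. These functions are supported in the pairwise disjoint intervals $I_k=(2^{-k},2^{1-k})$.

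Define unit vectors $e_k\in\Lambda$ and linear operators $V(s):\Lambda\to X$ as follows.
\begin{itemize}
\item If $\Lambda=\ell^1$, let $(e_k)$ be the standard basis and $V(s)\lambda=\sum_k\lambda_kv_k$.
\item If $\Lambda=\R$, let $e_k=1$ and $V(s)\lambda=\lambda\big(v+\sum_k\alpha_k(s)(v_k-v)\big)$.
\end{itemize}
Further, let
\[
p(s)=\bar x+\sum_k\big(\gamma_k(\alpha_k(s))-\bar x\big),\qquad
m_i(s)=\sum_k\big(\rho_k\beta_k(s)+i\,r_k\omega_k(s)\big)e_k\quad(i=0,1).
\]
Since $\sum_k2^{jk-k^2}<\infty$ for every $j$, termwise differentiation shows that $p$ is $C^1$ and that $V,m_0,m_1$ are $C^\infty$. It also shows that $m_0,m_1$ vanish at $0$ with all derivatives. Because the supports are disjoint, $p(s)\in A$ and $\|V(s)\|\le1$ for all $s$, and
\begin{equation}\label{plateau}
p(s)=a_k\quad\text{and}\quad V(s)e_k=v_k\qquad\text{whenever }\beta_k(s)>0.
\end{equation}

Order $\Lambda$ coordinatewise, with positive cone $\Lambda_+$, and let $\sigma(\lambda)$ be the sum of the coordinates of $\lambda$. Put $Y=X\times\R\times\Lambda\times\Lambda$, $K=\{0\}\times\{0\}\times\Lambda_+\times\Lambda_+$ and
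\[
g_i(x,\lambda,s)=\big(x-p(s)-V(s)\lambda,\ \ \sigma(\lambda)^2,\ \ -\lambda,\ \ \lambda-m_i(s)\big).
\]
The residual of the $i$th system at $z=(x,\lambda,s)$ is
\begin{equation}\label{res}
R_i(z)=\|x-p(s)-V(s)\lambda\|+\sigma(\lambda)^2+\|\lambda^-\|+\|(\lambda-m_i(s))^+\|+d(x,A).
\end{equation}

\medskip\noindent\emph{Proof of (a).} The conditions $\lambda\ge0$ and $\sigma(\lambda)=0$ force $\lambda=0$. As $p(s)\in A$ and $m_i(s)\ge0$, both solution sets equal $S=\{(p(s),0,s):s\in\R\}$.

\medskip\noindent\emph{Proof of (b).} We have $g_1-g_0=(0,0,0,m_0-m_1)$, which gives the assertions at $\bar z$. Let $z=(p(s_0),0,s_0)$ with $s_0\ne0$. If $s_0$ lies in no $\supp\omega_k$, then $m_0=m_1$ near $s_0$, because these supports accumulate only at $0$.

Suppose $s_0\in\supp\omega_k$. For $s\in I_k$, the conditions defining the two graphs differ in just one scalar inequality. It is the $e_k$-coordinate of $\lambda-y_4\le m_i(s)$, where $y_4$ is the last component of $y\in Y$. Since $\beta_k(s_0)=1$, we have $m_i(s_0)\ge\rho_ke_k$. So for both $i$ this inequality is strict at $(z,0)$ and holds on a neighborhood of $(z,0)$. The graphs coincide there.

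\medskip\noindent\emph{Proof of (c).} Let $z=(x,\lambda,s)\in Z$ and $\mu=\min\{\lambda^+,m_0(s)\}$. Checking each coordinate gives
\[
\|\lambda-\mu\|=\|\lambda^-\|+\|(\lambda-m_0(s))^+\|.
\]
If $\mu\ne0$, then $\mu=te_k$ with $0<t\le\rho_k$ for the index $k$ with $\beta_k(s)>0$. By \eqref{away}, \eqref{plateau} and \eqref{res},
\[
c\|\mu\|\le d\big(p(s)+V(s)\mu,A\big)\le d(x,A)+\|x-p(s)-V(s)\lambda\|+\|\lambda-\mu\|\le R_0(z).
\]
The bound $c\|\mu\|\le R_0(z)$ is trivial if $\mu=0$. Therefore
\begin{align*}
d(z,S)\le\|x-p(s)\|+\|\lambda\|
&\le\|x-p(s)-V(s)\lambda\|+2\|\lambda-\mu\|+2\|\mu\|\\
&\le(2+2/c)R_0(z).
\end{align*}
So the system with $F_0$ is metrically subregular at $\bar z$.

The derivation of \eqref{dini} used only \eqref{sub} and the metric Shapiro property of the graph. It therefore applies to $F_0$ and $\hat A$. Moreover, $S$ is the graph of a $C^1$ mapping of $s$, so Lemma \ref{complete} gives $\Delta_S(z;\cdot)=d(\cdot,T(S,z))$ for $z\in S$. Hence $\tau_{\hat A}(F_0,\bar z,0)\le\subreg_{\hat A}F_0(\bar z,0)$. By (a) and (b), the two systems have the same value of $\tau_{\hat A}$.

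Finally, let $s_k=3\cdot2^{-k-1}$ and $z_k=(b_k,r_ke_k,s_k)$, so that $z_k\to\bar z$. Then $m_1(s_k)=(\rho_k+r_k)e_k$, and \eqref{plateau} and \eqref{res} give $R_1(z_k)=r_k^2$. On the other hand, $d(z_k,S)\ge\|r_ke_k\|=r_k$. Thus $\subreg_{\hat A}F_1(\bar z,0)=+\infty$.
\end{proof}

By a \emph{system over $A$} we mean a system $0\in F(x,w)$ subject to $(x,w)\in A\times W$, where $W$ is a Banach space. We call it \emph{smooth} if $F=g+K$ with $g$ of class $C^1$ and $K$ a closed convex cone.

\begin{cor}\label{dich}
Let $A$ be closed and accessible at each of its points. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $A$ has the Shapiro property at each of its points.
\item[\rm(ii)] Formula \eqref{formula} holds at every solution of every system over $A$ for which $\gph F$ has the metric Shapiro property at each of its points.
\item[\rm(iii)] Every smooth system over $A$ is metrically subregular at each solution where $\tau_{A\times W}$ is finite.
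\item[\rm(iv)] Any two smooth systems over $A$ with the same solution set and the same graphical derivatives at all solutions are metrically subregular at the same points.
\end{itemize}
\end{cor}

\begin{proof}
The Shapiro property passes from $A$ to $A\times W$, so Theorem \ref{main} gives (i)$\Rightarrow$(ii). Smooth systems are covered by (ii) because of \eqref{chord}, so (ii) implies (iii) and (iv). If (i) fails, then by Lemma \ref{complete} the metric Shapiro property fails at some point of $A$. Theorem \ref{twins} then contradicts both (iii) and (iv).
\end{proof}

\section{Equivalence with strong BCQ of nonconvex constraint systems}

We now pass to the dual side. The Clarke normal cone $N_c(C,a)$ is the negative polar of $T_c(C,a)$, and the Clarke coderivative is
\[
D_c^*F(x,y)(y^*)=\{x^*\in X^*:(x^*,-y^*)\in N_c(\gph F,(x,y))\}.
\]
Following \cite{HHW}, system \eqref{sys} has the strong BCQ in the sense of Clarke at $x\in S$, with constant $\tau>0$, if
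\begin{equation}\label{bcq}
N_c(S,x)\cap B_{X^*}\subset\tau\big(D_c^*F(x,\bar y)(B_{Y^*})+N_c(A,x)\cap B_{X^*}\big).
\end{equation}
For subsmooth data, the validity of \eqref{bcq} near $\bar x$ with a fixed constant implies metric subregularity \cite[Theorem 4.3]{HHW}; see also \cite{ZN2}. The necessary condition in \cite[Proposition 4.1]{HHW}, valid in all Banach spaces, has only Fr\'echet normals on the left-hand side. Theorem \ref{main} closes this gap with the exact constant, and so extends \cite[Proposition 4.1]{HW}.

\begin{pro}
Under the hypothesis of Theorem \ref{main},
\[
\subreg_AF(\bar x,\bar y)=\inf\{\tau>0:\ \eqref{bcq}\text{ holds for all $x\in S$ near $\bar x$}\}.
\]
\end{pro}

\begin{proof}
By Theorem \ref{main} it suffices to show that the infimum equals $\tau_A(F,\bar x,\bar y)$. We keep the notation $G_x,A_x$. By Lemma \ref{reg}, for $x\in S$ near $\bar x$ these are the Clarke tangent cones of the data, and hence are convex.

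Suppose \eqref{bcq} holds at such an $x$, and let $(h,v)\in G_x$. By the Hahn--Banach theorem, some $x^*\in N_c(S,x)\cap B_{X^*}$ satisfies $\langle x^*,h\rangle=d(h,T_c(S,x))$. Write $x^*=\tau(x_1^*+x_2^*)$ with $x_1^*\in D_c^*F(x,\bar y)(y^*)$, $\|y^*\|\le1$ and $x_2^*\in N_c(A,x)\cap B_{X^*}$. Then
\[
d(h,T(S,x))\le\langle x^*,h\rangle\le\tau\big(\langle y^*,v\rangle+\langle x_2^*,h\rangle\big)\le\tau\big(\|v\|+d(h,A_x)\big).
\]
Taking the infimum over $v$ gives \eqref{tan}.

Conversely, let $\tau_A(F,\bar x,\bar y)<\tau<+\infty$. For $x\in S$ near $\bar x$, both \eqref{tan} and \eqref{abadie} hold. So every $x^*\in N_c(S,x)\cap B_{X^*}$ satisfies
\[
\langle x^*,h\rangle\le d(h,T_c(S,x))=d(h,T(S,x))\le\tau\big(\|v\|+d(h,A_x)\big)\qquad\forall(h,v)\in G_x.
\]
We finish as in the convex case \cite{HW}. The pair $(x^*/\tau,0)$ is a subgradient at the origin of the sum of the indicator function of $G_x$ and the continuous convex function $(h,v)\mapsto d(h,A_x)+\|v\|$. The convex sum rule \cite[Theorem 3.16]{Ph} yields
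\[
(x^*/\tau,0)\in N_c(\gph F,(x,\bar y))+\big(N_c(A,x)\cap B_{X^*}\big)\times B_{Y^*}.
\]
This proves \eqref{bcq}.
\end{proof}

\section{Conclusions}

The primal formula of Huang and Wei, and its dual form by the strong BCQ, remain exact in all Banach spaces when convexity is replaced by the metric Shapiro property of the data at the solutions. For accessible constraint sets, including closed semialgebraic sets and finite unions of closed convex sets, this property is also necessary if derivatives at the solutions are to decide the subregularity of all smooth systems. For arbitrary closed sets, the Shapiro property is equivalent to the uniform criterion of Theorem \ref{uniform}. We do not know whether accessibility can be omitted from Corollary \ref{dich}.

\end{document}
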